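# EXACT MINIMAX RISK FOR CURRENT STATUS CENSORING WITH AN UNKNOWN MONITORING DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the cumulative distribution function (cdf) and the density of a lifetime on $[0,1]$ from $n$ current status observations, with or without missing. The density of the monitoring time is unknown and bounded away from zero. Under missing it is learned from an extra sample of size $m$. For a Sobolev class of cdfs of integer order $\alpha\ge2$, centered at a cdf with positive density, we find the exact asymptotic minimax mean integrated squared error. The result covers every relative growth of $m$ and $n$ and every integer Sobolev order $\gamma$ of the monitoring density, including no smoothness at all. Under missing there are three regimes. If $\gamma<\alpha$, the risk is Pinsker's value with an enlarged coefficient of difficulty. If $\gamma>\alpha$, it is a sum of two Pinsker values. If $\gamma=\alpha$, it is the value of an explicit two-parameter variational problem. One estimator of the cdf attains these risks without knowing the classes. For the density, our adaptive risk bound has an additional term, which is negligible unless $m$ is much smaller than $n$. This term is unavoidable up to a logarithmic factor, and for small extra samples it can rule out even rate adaptation.

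*Key words and phrases.* Adaptation, current status, extra sample, missing, nuisance function, Pinsker constant, sharp minimax.

## 1. Introduction

Under current status censoring (CSC) a lifetime $X$ is never seen. One records a monitoring time $Z$ and the status $\Delta=I(X\le Z)$; see Groeneboom and Jongbloed (2014) for a general account. Efromovich (2021), cited below as [E], studied three sampling models:

- CSC, a sample of size $n$ from $(Z,\Delta)$;
- right missing CSC (RMCSC), a sample of size $n$ from $(\Delta Z,\Delta)$;
- left missing CSC (LMCSC), a sample of size $n$ from $((1-\Delta)Z,\Delta)$.

Write $F$ for the cdf of $X$ and $h$ for the density of $Z$. The main result of [E] (Theorems 2.1, 4.1 and 5.1) gives the sharp minimax mean integrated squared error (MISE) for $F$ and $F'$, in the sense of Pinsker (1980), and estimators that attain it adaptively. It assumes that $h$ is known and continuous.

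This assumption matters most under missing. The law of RMCSC data depends only on the product $P=Fh$, so an unknown $h$ has to be learned from an extra sample of $m$ monitoring times. Let $F$ have $\alpha$ derivatives and $h$ have $\gamma\ge1$ derivatives. Theorem 3.2 of [E] shows that an oracle-estimator of the cdf keeps the sharp constant if

$$m^{-\gamma/(2\gamma+1)}=o\big(n^{-\alpha/(2\alpha+1)}\big).\tag{1.1}$$

When (1.1) fails, that theorem gives only upper bounds on the rate.

Later work of Efromovich (2022) gives a simpler sharp adaptive estimator for CSC under relaxed assumptions, and Efromovich (2024) treats regression with a CSC response. At the level of rates, rough nuisance densities are known to be harmless. Holzmann and Meister (2026) estimate an $\alpha$-Hölder ratio of two densities at the optimal rate $\min(n,m)^{-2\alpha/(2\alpha+1)}$ without smoothness of either density. Aronow and Lopatto (2026) obtain rate-adaptive procedures for binary regression with a rough design. We know of no earlier exact minimax risk for missing CSC in which the error of learning $h$ is of first order.

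This paper removes both the knowledge of $h$ and condition (1.1). For $\alpha\ge2$ we find the exact minimax risk for all $\gamma$ and all relative sizes of $m$ and $n$, and we study when it can be attained adaptively. The assumptions are as follows.

**Assumption 1.** $X$ and $Z$ are independent, $F(0)=0$ and $F(1)=1$. The variable $Z$ has a density $h$ on $[0,1]$ with $h\ge c_*>0$. For RMCSC and LMCSC, an independent sample of size $m$ from $h$ is available.

Let $W^a$ be the $L_2$-Sobolev space of order $a$ on $[0,1]$, and let $\|\cdot\|$ be the $L_2$-norm. The estimand is $F^{(\beta)}$, with $\beta=0$ for the cdf and $\beta=1$ for the density.

**Assumption 2.** Let $\alpha\ge1+\beta$ and $\gamma\ge0$ be integers, and let $Q,R>0$. Fix a pivot $(F_0,h_0)$ that satisfies Assumption 1, with $F_0\in W^\alpha$ and $h_0\in W^\gamma$ continuous. The pair $(F,h)$ belongs to the class $\Theta=\Theta(\alpha,Q,\gamma,R)$ of pairs that satisfy Assumption 1 and

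$$F\in W^\alpha,\quad\|(F-F_0)^{(\alpha)}\|^2\le Q;\qquad h\in W^\gamma,\quad\|(h-h_0)^{(\gamma)}\|^2\le R.\tag{1.2}$$

For $\gamma=0$ the conditions on $h$ in (1.2) are dropped, so that $h$ is any measurable density with $h\ge c_*$.

The local class $\Theta_\rho$ consists of the pairs in $\Theta$ for which $|F-F_0|$, $|F'-F_0'|$ and $|h-h_0|$ are at most $\rho$ on $[0,1]$.

**Remark 1.1.** The reflection $(X,Z)\mapsto(1-X,1-Z)$ turns LMCSC into RMCSC and preserves the loss and the form of the classes. Every statement about RMCSC below therefore holds for LMCSC, with $1-F$ in place of $F$ in the formulas for the risk. We do not mention LMCSC again.

Section 2 presents the risk and the lower bound. Section 3 shows that the bound is attained by oracle-estimators, whose tuning may depend on the class and on the underlying pair. Section 4 gives an adaptive estimator of the cdf. Section 5 treats the density, and Section 6 lists open points. Proofs are in the Appendix.

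Set $N=\min(n,m)$, with the convention $m=n$ for CSC, and set $\ell=\ln N$. Limits are taken as $N\to\infty$, with no relation between $n$ and $m$ unless one is stated. Positive constants $c$ and $C$ may change from line to line and do not depend on $n$, $m$ or $(F,h)\in\Theta$.

## 2. Lower minimax bounds for CDF and density

Pinsker's value for smoothness $a$, radius $Q$ and noise level $d$ is

$$\mathcal P_a(Q,d)=\frac{[(2a+1)Q]^{\frac{2\beta+1}{2a+1}}}{2\beta+1}\left[\frac{(a-\beta)\,d}{\pi(a+\beta+1)}\right]^{\frac{2(a-\beta)}{2a+1}}.\tag{2.1}$$

We also need a version for several functions observed in correlated noise. Let $k\in\{1,2\}$, let $e$ be the first unit vector of $\mathbb R^k$, and let $\mathbf Q\in(0,\infty)^k$. Let $\Sigma(x)$ be a continuous positive semidefinite $k\times k$ matrix function, and let $\kappa(x)\ge0$ be a continuous weight. For $p\in(0,\infty)^k$ define the ellipse
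$$E(p,t)=\Big\{z\in\mathbb R^k:\sum_i z_i^2/p_i\le t^{2(a-\beta)}\Big\},$$
and set

$$\mathcal V_a(\mathbf Q,\Sigma,\kappa)=\inf_{p}\Big\{p^\top\mathbf Q+\frac1\pi\int_0^1\!\!\int_0^\infty t^{2\beta}\min_{z\in E(p,t)}(\kappa(x) e-z)^\top\Sigma(x)(\kappa(x) e-z)\,dt\,dx\Big\}.\tag{2.2}$$

The coefficients of difficulty, with integrals over $[0,1]$, are
$$d_0=\int\frac{F(1-F)}h,\qquad d_1=\int\frac Fh,\qquad d_2=\int\frac{F^2}h,\qquad d_3=\int h\Big(\frac Fh\Big)^{\frac{2\gamma+1}{\gamma-\beta}}.$$
The last one is used only for $\gamma>\alpha$. The two samples have the joint noise matrix

$$\Sigma_{n,m}=\begin{pmatrix}\dfrac{F}{nh}+\dfrac{F^2}{mh}&-\dfrac Fm\\[2mm]-\dfrac Fm&\dfrac hm\end{pmatrix}.\tag{2.3}$$

For CSC set $\mathcal R(F,h)=\mathcal P_\alpha(Q,d_0/n)$, whatever $\gamma$ is. For RMCSC set

$$\mathcal R(F,h)=\begin{cases}\mathcal P_\alpha(Q,\ d_1/n+d_2/m),&\gamma<\alpha,\\ \mathcal V_\alpha\big((Q,R),\Sigma_{n,m},1\big),&\gamma=\alpha,\\ \mathcal P_\alpha(Q,d_1/n)+\mathcal P_\gamma(R,d_3/m),&\gamma>\alpha.\end{cases}\tag{2.4}$$

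In both models, uniformly over $\Theta$,

$$\mathcal R\asymp n^{-2(\alpha-\beta)/(2\alpha+1)}+m^{-2(a-\beta)/(2a+1)},\qquad a=\max(\alpha,\gamma).\tag{2.5}$$

The normalized MISE of an estimator $\tilde\Psi$ is
$$\mathcal M(\tilde\Psi;F,h)=\mathbb E_{F,h}\|\tilde\Psi-F^{(\beta)}\|^2/\mathcal R(F,h).$$

**Theorem 2.1.** *Consider CSC or RMCSC and $\beta\in\{0,1\}$. Let Assumptions 1 and 2 hold with $\alpha\ge2$, $\min F_0'>0$ and $\min h_0>c_*$. Then for every $\rho>0$,*

$$\inf_{\tilde\Psi}\sup_{(F,h)\in\Theta_\rho}\mathcal M(\tilde\Psi;F,h)\ge1+o(1).\tag{2.6}$$

*The infimum is over all estimators, which may know the pivot and all parameters of the class. The bound also holds if $\rho=\rho_N\to0$ slowly enough.*

The bound is sharp, as Section 3 shows. The three lines of (2.4) can be read as follows.

If $\gamma<\alpha$, the smoothness of $h$ is of no use, and all the noise of the extra sample passes into the estimate. The two resulting terms also appear in the pointwise asymptotic variance of Holzmann and Meister (2026). For example, let $X$ and $Z$ be uniform, $m=n$, $\alpha=2$ and $\gamma\le1$. Not knowing $h$ then multiplies the minimax MISE of the cdf by $(5/3)^{4/5}\approx1.5$.

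If $\gamma>\alpha$, the errors of estimating $P$ and $h$ are asymptotically orthogonal, and their costs add.

If $\gamma=\alpha$, the two functions are estimated at the same frequencies. Perturbations of $F$ and $h$ can then offset each other in the product $Fh$, and the two Sobolev constraints must be treated jointly.

The values $\mathcal P_\alpha(Q,d_0/n)$ and $\mathcal P_\alpha(Q,d_1/n)$ are those of [E] for known $h$. (For $\beta=1$ we read the outer exponent $\alpha/(\alpha-\beta)$ in formula (2.1) of [E] as a misprint for 1.) Formula (2.4) tells exactly how large the extra sample must be to make up for not knowing $h$.

**Corollary 2.1.** *For RMCSC and a fixed $(F,h)\in\Theta$, the ratio $\mathcal R/\mathcal P_\alpha(Q,d_1/n)$ tends to 1 if and only if*

- *$m/n\to\infty$, when $\gamma\le\alpha$;*
- *$m^{-(\gamma-\beta)/(2\gamma+1)}=o(n^{-(\alpha-\beta)/(2\alpha+1)})$, when $\gamma>\alpha$.*

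For the cdf with $\alpha=2$ and $\gamma=1$, condition (1.1) requires $m/n^{6/5}\to\infty$. The exact requirement is $m/n\to\infty$, and it suffices even for a discontinuous $h$.

**Remark 2.1.** The restriction $\alpha\ge2$ is needed for shrinking classes. If $\alpha=1$, then $\|(F-F_0)'\|^2\le\rho_N^2$ on $\Theta_{\rho_N}$. Theorem 3.1 below then applies with an arbitrarily small $Q$, so (2.6) fails. The same observation applies to the case $\alpha=1$ of Theorem 2.1 in [E]. Our upper bounds for the cdf do include $\alpha=1$.

Bounding the bias over an intersection of ellipsoids with one multiplier for each ellipsoid, and passing by duality to a Gaussian prior, are ideas found in Juditsky and Nemirovski (2018). There they give near-optimality of linear estimators in Gaussian models. Our lower bound also uses localization to short cells, as in Golubev and Nussbaum (1990), and the van Trees approach to Pinsker's bound of Belitser and Levit (1995).

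## 3. Oracle-estimators

We build a countable list of estimators in three steps. The list does not depend on $\Theta$.

*Step 1: statistics.* Put $n'=(1-2/\ell)n$ and $m'=(1-2/\ell)m$. From the main sample take two consecutive blocks whose sizes are independent Poisson variables with means $n'$ and $n/\ell$. We call them the training and validation blocks. Independently, do the same for the extra sample, with means $m'$ and $m/\ell$. If a sample is too short for this, all estimators are set to zero. By Jensen's inequality, averaging an estimator over this randomization does not increase its MISE.

Let $\xi^P$ be the counting measure of the training monitoring times with $\Delta=1$, divided by $n'$. Let $\xi^h$ be the counting measure of the training block of the extra sample, divided by $m'$. For CSC, all monitoring times of the main training block are used in $\xi^h$ instead.

Divide $[0,1]$ into bins $D$ of length $w=1/\lceil N^{1/2}\rceil$. Define the step functions

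$$Y=\xi^P(D)/\xi^h(D),\qquad H=\xi^h(D)/w\qquad\text{on }D,\tag{3.1}$$

with $Y=0$ if the denominator vanishes. Let $\tilde Y$ be the analog of $Y$ for the validation blocks, normalized by $n/\ell$ and $m/\ell$. The bins are much shorter than the bandwidths used below, which is why $h$ need not be smooth.

*Step 2: filters.* A filter of order $a\ge1+\beta$ and dimension $k\in\{1,2\}$ is specified by:

- an integer $L\ge1$ and rationals $\delta,\eta\in(0,1/2)$;
- for $r=1,\dots,L$, a rational vector $p_r\in(0,\infty)^k$ and a rational positive definite $k\times k$ matrix $\Sigma_r$.

For $t\le\delta$ put $z_r(t)=0$. For $t>\delta$ let $z_r(t)$ minimize $(e-z)^\top\Sigma_r(e-z)$ over $E(p_r,t)$. The smoothing weights are $\lambda_r=e-z_r$. They are bounded and vanish for large $t$. For $k=1$ and $t>\delta$ they are Pinsker's weights $(1-\sqrt{p_r}\,t^{a-\beta})_+$.

Let $I_r=[(r-1)/L,r/L]$, and let $I_r^\circ$ be the concentric interval of length $(1-\delta)/L$. Fix $\chi_r\in C^\infty(\mathbb R)$ with values in $[0,1]$, equal to 1 on $I_r^\circ$ and to 0 outside $I_r$.

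The input of the filter is an $\mathbb R^k$-valued measure or function $\xi$, together with a sample size $\nu$. With $b=\nu^{-1/(2a+1)}$, put

$$U_r(x)=\frac1{2\pi}\int_{\mathbb R}\lambda_r(b|\omega|)^\top\int\exp\{\mathrm i\omega(x-y)\}\chi_r(y)\,\xi(dy)\,d\omega.\tag{3.2}$$

Let $U_0$ be the orthogonal series projection of the first coordinate of $\xi$ on piecewise polynomials of degree less than $a$ over $\lceil1/(\eta b)\rceil$ equal cells. The output $U$ equals $U_r$ on $I_r^\circ$. It equals $U_0$ on the remaining set $\Gamma$, which has measure $\delta$. Derivatives of $U$ are taken piecewise.

*Step 3: the list.* We use three types of estimators.

1. $U^{(\beta)}$, for a filter with $k=1$, input $Y$ and $\nu=N$.
2. $U^{(\beta)}$, for a filter with $k=2$, input $(Y,H)$ and $\nu=N$.
3. $(U^P/U^h)^{(\beta)}$, where $U^P$ and $U^h$ come from two filters with $k=1$. The first has input $\xi^P$ and $\nu=n$, the second has input $\xi^h$ and $\nu=m$. The estimator is zero if $\inf U^h\le0$.

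Project each estimator on the centered $L_2$-ball of radius $N$. Enumerate the results as $\hat\Psi_1,\hat\Psi_2,\dots$ in an order that does not depend on $n$ and $m$.

**Theorem 3.1.** *Consider CSC or RMCSC and $\beta\in\{0,1\}$, and let Assumptions 1 and 2 hold. Then*

$$\sup_{(F,h)\in\Theta}\ \min_{j\le N}\mathcal M(\hat\Psi_j;F,h)\le1+o(1),\tag{3.3}$$

*and for every sequence $\rho_N\to0$,*

$$\min_{j\le N}\ \sup_{(F,h)\in\Theta_{\rho_N}}\mathcal M(\hat\Psi_j;F,h)\le1+o(1).\tag{3.4}$$

Hence, under the conditions of Theorem 2.1, the minimax MISE over a slowly shrinking class $\Theta_{\rho_N}$ equals $(1+o(1))\mathcal R(F_0,h_0)$, both for the cdf and for the density. Unlike in [E], the pivot does not have to be smoother than the class.

## 4. Adaptive estimation of CDF

We choose from the list by a penalized hold-out rule, a standard device (see, for instance, Wegkamp (2003)). The rule is stated for both values of $\beta$.

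For $J\in\{1,2,4,\dots\}$ let $V_J$ be the space of continuous piecewise polynomials of degree at most $s=\lceil\ln\ell\rceil$ over $J$ equal intervals. Let $g_{jJ}$ be the $L_2$-projection of $\hat\Psi_j$ on $V_J$. Put
$$\Lambda(g)=\int g\tilde Y\quad\text{if }\beta=0,\qquad\Lambda(g)=g(1)-\int g'\tilde Y\quad\text{if }\beta=1.$$
The adaptive estimator $\hat\Psi$ is a function $g_{jJ}$, with $j\le N$ and $J\le N$, that minimizes

$$\|g_{jJ}\|^2-2\Lambda(g_{jJ})+\ell^{11}J^{2\beta}/N.\tag{4.1}$$

It uses none of $\alpha,Q,\gamma,R,c_*,F_0,h_0$.

**Theorem 4.1.** *Consider CSC or RMCSC and $\beta=0$. For every class $\Theta$ in Assumption 2,*
$$\sup_{(F,h)\in\Theta}\mathcal M(\hat\Psi;F,h)\le1+o(1).$$
*Under the conditions of Theorem 2.1 equality holds, so $\hat\Psi$ is sharp minimax.*

Thus the statistician does not need to know which regime of (2.4) applies. For CSC, the constant of [E] is attained uniformly over all unknown measurable densities $h\ge c_*$.

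## 5. Density estimation

For the density, the same rule leaves a remainder.

**Theorem 5.1.** *Consider CSC or RMCSC and $\beta=1$. For every class $\Theta$ in Assumption 2, uniformly over $\Theta$,*

$$\mathbb E\|\hat\Psi-F'\|^2\le(1+o(1))\mathcal R(F,h)+C(\ell^{11}/N)^{1-1/\alpha}.\tag{5.1}$$

*The last term is $o(\mathcal R)$ for CSC. It is $o(\mathcal R)$ for RMCSC if*

$$2\gamma+1<3\alpha\qquad\text{or}\qquad n^{2\alpha/(2\alpha+1)}=o\big(m/(\ln m)^{11}\big).\tag{5.2}$$

*In these cases $\hat\Psi$ is sharp minimax under the conditions of Theorem 2.1.*

Condition (5.2) holds whenever $\gamma\le\alpha$ and whenever $m\ge cn$. If $h$ is known, one may simulate an extra sample of size $n^2$ and take $\gamma=0$. This recovers the adaptive upper bounds of [E] without continuity of $h$.

The remainder in (5.1) reflects a real obstacle.

**Theorem 5.2.** *Consider RMCSC and $\beta=1$. Let $2\le\alpha<\gamma$, $F_0,h_0\in W^\gamma$, $\min F_0'>0$ and $\min h_0>c_*$. Let $\rho_N\to0$ with $\rho_N\ge1/\ell$, and put*
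$$\Theta'=\Theta_{\rho_N}(\alpha,Q,\gamma,R),\qquad\Theta''=\Theta_{\rho_N}(\gamma,Q,\alpha,R).$$
*Then for all large $N$,*

$$\inf_{\tilde\Psi}\sup_{\Theta'\cup\Theta''}\mathbb E\|\tilde\Psi-F'\|^2\ge c\,m^{-(1-1/\alpha)}.\tag{5.3}$$

*If $2\gamma+1>3\alpha$ and $m=o(n^{2\alpha/(2\alpha+1)})$, then the minimax MISE over each of the two classes is $o(m^{-(1-1/\alpha)})$. In that case no estimator is rate minimax over both.*

The reason is that a large RMCSC sample can reveal an oscillation of $Fh$ which a small extra sample cannot attribute to either factor. Such an oscillation has squared norm of order $1/m$. This is negligible for the cdf, but differentiation magnifies it.

## 6. Possible extensions

Between (5.2) and Theorem 5.2 there remain a logarithmic gap in $m$ and the boundary case $2\gamma+1=3\alpha$. We have not determined the exact risk for $\alpha=1$, where monotonicity of $F$ may affect the constant. Nor have we treated monitoring densities that vanish, or dependence between $X$ and $Z$. Finally, the list in Section 3 is a theoretical device, and we make no claim about its behavior in small samples. A bivariate blockwise-shrinkage estimator based on $(Y,H)$ would be a natural practical alternative.

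## Appendix: Proofs

### A.1. The variational problem

**Lemma A.1.**

(i) $\mathcal V_a(\mathbf Q,\Sigma/\nu,\kappa)=\nu^{-2(a-\beta)/(2a+1)}\mathcal V_a(\mathbf Q,\Sigma,\kappa)$.

(ii) *For $k=1$, $\mathcal V_a(Q,\Sigma,\kappa)=\mathcal P_a(Q,d)$ with $d=\int\Sigma\,\kappa^{(2a+1)/(a-\beta)}$.*

(iii) *On the set $\|\Sigma\|_\infty\le K$, the map $\Sigma\mapsto\mathcal V_a(\mathbf Q,\Sigma,1)$ is bounded and uniformly continuous. It is bounded away from zero if, in addition, $\int\Sigma_{11}\ge1/K$.*

*Proof.* For (i), replace $t$ by $t/b$ and $p$ by $b^{2(a-\beta)}p$, where $b=\nu^{-1/(2a+1)}$.

For (ii), the inner minimum is $\Sigma\,(\kappa-\sqrt p\,t^{a-\beta})_+^2$. With $p=T^{-2(a-\beta)}$, the expression in braces in (2.2) becomes
$$QT^{-2(a-\beta)}+\frac{2(a-\beta)^2\,d\,T^{2\beta+1}}{\pi(2\beta+1)(a+\beta+1)(2a+1)}.$$
Its infimum over $T$ is (2.1).

For (iii), the choice $p=(1,\dots,1)$ gives boundedness. Hence only vectors $p$ with $\max p_i\le C$ matter. Increasing $p$ enlarges the ellipses. Restricting $p$ to $[\epsilon,C+1]^k$ therefore changes the infimum by at most $\epsilon\sum Q_i$. For these $p$ the integrand vanishes when $t^{2(a-\beta)}\ge1/\epsilon$, and it is Lipschitz in $\Sigma$ uniformly in $p$ and the remaining $t$. This gives uniform continuity.

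Finally, for bounded $p$ and $t\le1$ the inner minimum is at least $\Sigma_{11}(x)-Ct^{a-\beta}$. Integration over a short interval $[0,t_0]$ gives the positive lower bound. ∎

*Proof of (2.5).* The cdfs in $\Theta$ form a bounded set in $W^\alpha$, so they are equicontinuous, and each rises from 0 to 1. For $g\ge0$ the Cauchy–Schwarz inequality gives $\int g/h\ge(\int\sqrt g)^2$. Thus $d_0,d_1,d_2$ are bounded away from zero and infinity. For $\gamma\ge1$ the densities form a bounded set in $W^\gamma$. Hence the same is true of $d_3$, and $N\Sigma_{n,m}$ is bounded. Now apply (2.1) and Lemma A.1. ∎

*Proof of Corollary 2.1.* Only the case $\gamma=\alpha$ needs an argument. We have
$$\lambda^\top\Sigma_{n,m}\lambda=\frac{F\lambda_1^2}{nh}+\frac{(F\lambda_1-h\lambda_2)^2}{mh}.$$
Taking $z_2=0$ and $p_2\to0$ in (2.2) gives $\mathcal R\le\mathcal P_\alpha(Q,d_1/n+d_2/m)$. For a lower bound, minimize the two terms separately over the ellipse. The first term, together with $p_1Q$, contributes at least $\mathcal P_\alpha(Q,d_1/n)$. This proves sufficiency.

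Suppose that $m\le Kn$ along a subsequence. By monotonicity and scaling we may take $m=K$ and $n=1$. Only bounded $p$ matter. By the last step in the proof of Lemma A.1, the second term then contributes at least a positive constant. This proves necessity. ∎

Next we pass to the dual problem. For positive semidefinite $S$ and $\Sigma$ put
$$\Phi(S,\Sigma)=\inf_z\{z^\top Sz+(e-z)^\top\Sigma(e-z)\}.$$
This function is concave and nondecreasing in $S$, and $\Phi(0,\Sigma)=0$. For positive definite $S$ it equals $[S-S(S+\Sigma)^{-1}S]_{11}$, which is continuous in $\Sigma$. If $\Sigma$ is also invertible, it equals $[(S^{-1}+\Sigma^{-1})^{-1}]_{11}$.

Let $\mathcal S$ be the convex set of matrix step functions $S(x,t)$ of the following form. The function is a positive definite constant on each of finitely many disjoint half-open rectangles with compact closures in $(0,1)\times(0,\infty)$, and it is zero elsewhere. Define
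$$B(S)=\frac1\pi\iint t^{2\beta}\kappa^2\,\Phi(S,\Sigma)\,dt\,dx,\qquad q_i(S)=\frac1\pi\iint t^{2a}S_{ii}\,dt\,dx.$$

**Lemma A.2.** $\sup\{B(S):S\in\mathcal S,\ q_i(S)<Q_i\text{ for all }i\}\ge\mathcal V_a(\mathbf Q,\Sigma,\kappa)$.

*Proof.* Denote the supremum by $B^*$, and assume that it is finite. By concavity it is unchanged if the constraints are made nonstrict. Since $S=0$ is strictly feasible, the Lagrange multiplier theorem for concave programs (Luenberger (1969), Section 8.3) gives $p\ge0$ such that
$$B^*\ge B(S)+\sum_ip_i\big(Q_i-q_i(S)\big)\quad\text{for all }S\in\mathcal S.$$
Add $\epsilon>0$ to each $p_i$ and put $D_p=\operatorname{diag}(p)$. Then for all $S\in\mathcal S$,

$$B^*+\epsilon\sum_i Q_i\ge p^\top\mathbf Q+\frac1\pi\iint\mathcal L(x,t,S(x,t))\,dt\,dx,\tag{A.1}$$

where $\mathcal L(x,t,S)=t^{2\beta}\kappa^2\Phi(S,\Sigma)-t^{2a}\operatorname{tr}(D_pS)$.

Fix $(x,t)$ with $t>0$. Let $z$ attain the inner minimum in (2.2), and denote that minimum by $M(x,t)$. The Kuhn–Tucker conditions give $\mu\ge0$ with
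$$\Sigma(\kappa e-z)=\mu D_p^{-1}z,\qquad\mu\,\big(z^\top D_p^{-1}z-t^{2(a-\beta)}\big)=0.$$
Take $S=\mu t^{-2(a-\beta)}D_p^{-1}zz^\top D_p^{-1}$. Then $Sz=\Sigma(\kappa e-z)$, so $z$ minimizes the convex function $y\mapsto y^\top Sy+(\kappa e-y)^\top\Sigma(\kappa e-y)$. It follows that
$$\kappa^2\Phi(S,\Sigma)=\mu t^{2(a-\beta)}+M,\qquad\operatorname{tr}(D_pS)=\mu.$$
Hence $\mathcal L(x,t,S)=t^{2\beta}M(x,t)$.

Let $S_0=0$, and let $S_1,S_2,\dots$ be the rational positive definite matrices. Approximating $S$ from above gives $\sup_j\mathcal L(x,t,S_j)\ge t^{2\beta}M(x,t)$. Each function $\mathcal L(\cdot,\cdot,S_j)$ is continuous. Therefore, for any $J$ and any compact rectangle in $(0,1)\times(0,\infty)$, elements of $\mathcal S$ bring the integral in (A.1) arbitrarily close to the integral of $\max_{j\le J}\mathcal L(x,t,S_j)\ge0$ over that rectangle. Monotone convergence gives $B^*+\epsilon\sum Q_i\ge\mathcal V_a$. Let $\epsilon\to0$. ∎

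### A.2. Proof of Theorem 2.1

*Step 1: reductions.* Approximate $F_0'$ in $W^{\alpha-1}$ by a polynomial density. Approximate $h_0$ by a polynomial density in $W^\gamma$, or uniformly if $\gamma=0$. For a close enough approximation, the class with the new pivot and parameters $(1-\epsilon)Q$, $(1-\epsilon)R$, $\rho/2$ lies in $\Theta_\rho$. By (2.1) and (2.2), this change of radii multiplies $\mathcal R$ by at least $1-\epsilon$. So we may assume that $F_0$ and $h_0$ are infinitely differentiable.

Passing to subsequences, we may also assume that $N/n$ and $N/m$ converge. The matrix $N\Sigma_{n,m}$, evaluated at the pivot, then converges uniformly.

*Step 2: a general prior.* Fix $a,\mathbf Q,\Sigma,\kappa$ and a small $\epsilon>0$. By Lemma A.2 choose $S\in\mathcal S$ with $q_i(S)<Q_i$ and $B(S)\ge(1-\epsilon)\mathcal V_a(\mathbf Q,\Sigma,\kappa)$.

Take $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\|\chi\|^2\ge1-\epsilon$. With $\varphi_j(y)=\sqrt2\cos(\pi jy)$, $j\ge1$, put
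$$\phi_j=\chi\cdot\big(\varphi_j-\langle\varphi_j,\chi\rangle\chi/\|\chi\|^2\big).$$
The bracket is the orthogonal projection of $\varphi_j$ on $\chi^\perp$. Together with the Leibniz rule and the Riemann–Lebesgue lemma, this gives

$$\int\phi_j=0,\qquad\Big\|\sum_j y_j\phi_j\Big\|^2\le\sum_j y_j^2,\qquad\frac{\|\phi_j^{(l)}\|^2}{(\pi j)^{2l}}\to\|\chi\|^2\quad(j\to\infty).\tag{A.2}$$

Let $\nu\to\infty$ and $b=\nu^{-1/(2a+1)}$, and let $T$ be a large constant. Set $x_r=rTb$, $t_j=\pi j/T$ and $\psi_{rj}(x)=(Tb)^{-1/2}\phi_j((x-x_r)/(Tb))$. Define the random $\mathbb R^k$-valued function
$$\theta=\sum_{r,j}\vartheta_{rj}\psi_{rj},\qquad\vartheta_{rj}=\nu^{-1/2}S(x_r,t_j)^{1/2}G_{rj},$$
where the sum is over the pairs with $S(x_r,t_j)\ne0$. All coordinates of all $G_{rj}$ are independent, with mean 0 and variance 1. They have a common compactly supported $C^1$ density with Fisher information at most $1+\epsilon$. A smoothly truncated and rescaled normal density has these properties.

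Each cell $[x_r,x_{r+1}]$ carries a bounded number of terms. The function $\theta$ integrates to zero over each cell and vanishes near its ends. For small $b$ it is supported in a fixed compact subset of $(0,1)$, and

$$\|\theta^{(l)}\|_\infty\le Cb^{a-l},\qquad0\le l\le a.\tag{A.3}$$

Each grid point $(x_r,t_j)$ accounts for area $\pi b$, and the smallest $j$ in use tends to infinity with $T$. So by (A.2), $\mathbb E\|\theta_i^{(a)}\|^2$ tends to $\|\chi\|^2q_i(S)$ as $b\to0$ and then $T\to\infty$. The $O(1/b)$ cells make independent contributions of size $O(b)$ to this squared norm. For large $T$, Hoeffding's inequality gives $\epsilon'>0$ such that

$$\mathbb P\big(\|\theta_i^{(a)}\|^2>Q_i-\epsilon'\text{ for some }i\big)\le C\exp(-c/b).\tag{A.4}$$

We now use the matrix van Trees inequality (Van Trees (1968); see also Gill and Levit (1995)). It states that, in a smooth model with information matrix $I(\vartheta)$ and for a compactly supported $C^1$ prior density with information matrix $I_0$, every estimator satisfies
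$$\mathbb E(\hat\vartheta-\vartheta)(\hat\vartheta-\vartheta)^\top\succeq(\mathbb EI(\vartheta)+I_0)^{-1}.$$
Suppose that, uniformly on the support of the prior,

$$I(\vartheta)\preceq(1+o(1))\,\nu\bigoplus_{r,j}\Sigma_N(x_r)^{-1},\qquad\text{where }\Sigma_N\to\Sigma\text{ uniformly}.\tag{A.5}$$

We have $I_0\preceq(1+\epsilon)\nu\bigoplus S(x_r,t_j)^{-1}$. So the error matrix of the posterior mean of $\vartheta$ dominates a block diagonal matrix. The Bayes risk for $\kappa\theta_1^{(\beta)}$ is the trace of the error matrix times a Gram matrix. For large $\nu$ it is therefore at least
$$\frac1{(1+\epsilon)\nu}\sum_{r,j}\|\kappa\psi_{rj}^{(\beta)}\|^2\,\Phi\big(S(x_r,t_j),\Sigma_N(x_r)\big).$$
This is again a Riemann sum, and $\nu^{-1}b^{-2\beta-1}=b^{2(a-\beta)}$. For large $T$ and then large $\nu$, we conclude that

$$\text{the Bayes risk for }\kappa\theta_1^{(\beta)}\text{ is at least }(1-4\epsilon)\,b^{2(a-\beta)}\,\mathcal V_a(\mathbf Q,\Sigma,\kappa).\tag{A.6}$$

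*Step 3: embedding in the models.* For CSC take $k=1$, $a=\alpha$, $\nu=n$, $\kappa=1$ and radius $Q$. Set $F=F_0+\theta$ and $h=h_0$. The information in a direction $\dot\theta$ is $n\int\dot\theta^2h_0/[F(1-F)]$. By (A.2) and (A.3), condition (A.5) holds with $\Sigma_N=\Sigma=F_0(1-F_0)/h_0$.

For RMCSC we take
$$P=F_0h_0+u,\qquad h=h_0+v,\qquad F=P/h,\qquad\int u=\int v=0.$$
Then $\mathbb P(\Delta=0)$ does not depend on the parameter. The information in a direction $(\dot u,\dot v)$ is
$$n\int\dot u^2/P+m\int\dot v^2/h.$$
Write $F_r=F_0(x_r)$ and $h_r=h_0(x_r)$. There are three cases.

*Case $\gamma=\alpha$.* Take $k=2$, $a=\alpha$, $\nu=N$, $\kappa=1$, $\mathbf Q=(Q,R)$ and $\Sigma_N=N\Sigma_{n,m}$. On cell $r$ set $u=h_r\theta_1+F_r\theta_2$ and $v=\theta_2$. Inversion of (2.3) gives
$$y^\top\Sigma_{n,m}(x_r)^{-1}y=\frac{n(h_ry_1+F_ry_2)^2}{F_rh_r}+\frac{my_2^2}{h_r}.$$
On cell $r$ we have $P=(1+o(1))F_rh_r$ and $h=(1+o(1))h_r$ uniformly. So (A.5) follows from (A.2). Also,
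$$F-F_0=\theta_1+\frac{(h_r-h_0-v)\theta_1+(F_r-F_0)\theta_2}{h_0+v}.$$
By (A.3), the $l$th derivative of the fraction is $O(b^{\alpha-l+1})$ for $l\le\alpha$.

*Case $\gamma<\alpha$.* Take a scalar prior $\theta_1$ with $a=\alpha$, $\nu=N$, $\kappa=1$, radius $Q$ and $\Sigma_N=N[\Sigma_{n,m}]_{11}$. On cell $r$ put $\theta_2=\mu_r\theta_1$, where $\mu_r=[\Sigma_{n,m}]_{21}/[\Sigma_{n,m}]_{11}$ at $x_r$. The $\mu_r$ are bounded, since $|\mu_r|\le h_r/F_r$. Define $u$ and $v$ as in the previous case.

For $y=(1,\mu_r)^\top$ we have $y^\top\Sigma_{n,m}^{-1}y=1/[\Sigma_{n,m}]_{11}$, so (A.5) holds. The expansion of $F-F_0$ is unchanged, and $\|v^{(\gamma)}\|=O(b^{\alpha-\gamma})\to0$.

*Case $\gamma>\alpha$.* Take two independent scalar priors.

- The prior $\theta$ has $(a,\nu,\Sigma,\kappa)=(\alpha,n,F_0/h_0,1)$, radius $Q$ and bandwidth $b_1$. On its cells put $u=h_r\theta$.
- The prior $v$ has $(a,\nu,\Sigma,\kappa)=(\gamma,m,h_0,F_0/h_0)$, radius $R$ and bandwidth $b_2$.

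The law of the main sample depends only on $\theta$, and the law of the extra sample only on $v$. Condition (A.5) holds for each, and $\theta$ and $v$ are independent a posteriori. With $\kappa=F_0/h_0$, the Bayes risk for $\theta^{(\beta)}-\kappa v^{(\beta)}$ is therefore the sum of the two Bayes risks. Moreover,
$$F-F_0=\theta-\kappa v+\theta\,\frac{h_r-h_0-v}{h_0+v}+\frac{\kappa v^2}{h_0+v}.$$
Since $\|v^{(l)}\|_\infty\to0$ for $l\le\alpha$, it follows from (A.3) that, uniformly,
$$(F-F_0)^{(\alpha)}=\theta^{(\alpha)}+o(1),\qquad(F-F_0)^{(\beta)}=\theta^{(\beta)}-\kappa v^{(\beta)}+o\big(b_1^{\alpha-\beta}+b_2^{\gamma-\beta}\big).$$

*Step 4: conclusion.* In every case $\|F'-F_0'\|_\infty$ and $\|h-h_0\|_\infty$ tend to zero uniformly on the support of the prior. This is where $\alpha\ge2$ is used. So for large $N$ every $F$ is a cdf and every $h$ is a density above $c_*$. By (A.4) and the expansions in Step 3, the prior probability of leaving $\Theta_\rho$ is $o(1/N)=o(\mathcal R)$.

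The function $F^{(\beta)}-F_0^{(\beta)}$ differs from the linear target by $o(\mathcal R^{1/2})$ in norm. By (A.6), Lemma A.1 and the triangle inequality, its Bayes risk is at least $(1-4\epsilon+o(1))\mathcal R(F_0,h_0)$.

Estimators may be projected on a fixed ball that contains all the estimands. The loss is then bounded, and the complement of $\Theta_\rho$ contributes $o(\mathcal R)$ to the Bayes risk. Finally, $\mathcal R(F,h)/\mathcal R(F_0,h_0)\to1$ uniformly on the support of the prior, by (2.1) and Lemma A.1. Letting $\epsilon\to0$ proves (2.6). A diagonal argument gives the statement for $\rho_N$. ∎

### A.3. Two lemmas for the upper bounds

Call an event *negligible* if its probability is $O(N^{-K})$ for every $K$, uniformly over $\Theta$. Our estimators have loss $O(N^2)$, and $\mathcal R\ge c/N$. Negligible events therefore contribute $o(\mathcal R)$ to the MISE.

The event that a sample is too short has probability at most $C\exp(-cN/\ell^2)$. So we may treat the blocks as independent Poisson processes.

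We use Bernstein's inequality for Poisson integrals (see Reynaud-Bouret (2003)). An integral with variance at most $V$ and jumps at most $M$ in absolute value deviates from its mean by more than $y$ with probability at most $2\exp\{-y^2/(2V+2My/3)\}$.

On a bin $D$ put
$$\bar h=\frac1w\int_Dh,\qquad\bar F=\frac{\int_DFh}{\int_Dh},\qquad\zeta=\frac{\xi^P(D)-\bar F\xi^h(D)}{w\bar h}.$$
The step function $\zeta$ is centered and independent across bins. Let $\tilde\zeta$ be its analog for the validation blocks.

**Lemma A.3.** *Outside a negligible event,*
$$\|Y-F-\zeta\|+\|\tilde Y-F-\tilde\zeta\|\le C\ell^4N^{-1/2}.$$
*For every nonrandom $g\in L_2$,*
$$\mathbb P\Big(\Big|\int g\tilde\zeta\Big|>\ell^2N^{-1/2}\|g\|\Big)\le C\exp(-c\ell^3).$$

*Proof.* The variables $\xi^P(D)/(w\bar h)$ and $H/\bar h$ have means $\bar F\le1$ and 1. They and their validation analogs are Poisson variables multiplied by factors at most $C\ell N^{-1/2}$. By Bernstein's inequality, outside a negligible event all of them are within $\ell^2N^{-1/4}$ of their means. Then
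$$|Y-\bar F-\zeta|=|\zeta|\,|\bar h/H-1|\le C\ell^4N^{-1/2},$$
and the same holds for $\tilde Y$. Also $|\bar F-F|\le\int_D|F'|$ on $D$, so $\|\bar F-F\|\le w\|F'\|$. This proves the first claim.

Let $\bar g$ be the bin average of $g$, so that $|\bar g|\le w^{-1/2}\|g\|$. Then $\int g\tilde\zeta$ is the difference of the integrals of $\bar g/\bar h$ and $\bar g\bar F/\bar h$ against the two validation measures. These integrals have equal means. Their variances are at most $C\ell\|g\|^2/N$, and their jumps are at most $C\ell N^{-3/4}\|g\|$. Bernstein's inequality gives the second claim. ∎

**Lemma A.4.** *Fix a filter and let $\nu\to\infty$. Suppose that the input has mean density $\theta$, with $\|\theta\|_{W^a}\le K$ and $\theta\to\theta_*$ weakly in $W^a$. Suppose also that*
$$\operatorname{Var}\int g^\top d\xi\le\nu^{-1}\int g^\top\Sigma g$$
*for all bounded real $g$, where $\Sigma$ is measurable, may vary with $\nu$, and satisfies $\|\Sigma\|_\infty\le K$. Put $\mathcal E_r=(U_r-\chi_r\theta_1)^{(\beta)}$ on $\mathbb R$. Then*

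$$b^{-2(a-\beta)}\,\mathbb E\|\mathcal E_r\|^2_{L_2(\mathbb R)}\le\sum_ip_{ri}\int_{I_r}\big[(\theta_i-\theta_{*i})^{(a)}\big]^2+\frac1\pi\int_{I_r}\!\int_0^\infty t^{2\beta}\lambda_r^\top\Sigma\lambda_r\,dt\,dx+o(1),\tag{A.7}$$

$$b^{-2(a-\beta)}\,\mathbb E\int_\Gamma\big[(U_0-\theta_1)^{(\beta)}\big]^2\le C_{a,K}\big(\eta^{2(a-\beta)}+\delta\eta^{-2\beta-1}\big).\tag{A.8}$$

*Furthermore, with constants that may depend on the filter:*

(a) *The map $\xi\mapsto U^{(\beta)}$ has norm $O(b^{-\beta})$ on $L_2$, and $\mathbb E\|U-\theta_1\|^2=O(b^{2a})$.*

(b) *If $a\ge2$ and $(\xi,\nu)$ is $(\xi^P,n)$ or $(\xi^h,m)$, then $\|U-\theta\|_\infty\le CN^{-1/20}$ outside a negligible event.*

*Proof.* The Fourier transform of $\mathbb E\mathcal E_r$ is $-(\mathrm i\omega)^\beta z_r(b|\omega|)^\top\widehat{\chi_r\theta}(\omega)$. Since $z_r(t)\in E(p_r,t)$, the Cauchy–Schwarz inequality gives, for $y\in\mathbb C^k$,
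$$\omega^{2\beta}\,|z_r(b|\omega|)^\top y|^2\le b^{2(a-\beta)}\,I(|\omega|>\delta/b)\,\omega^{2a}\sum_ip_{ri}|y_i|^2.$$
Split $\theta$ into $\theta_*$ and $\theta-\theta_*$. By dominated convergence, the first part contributes $o(b^{a-\beta})$ to the norm of the bias. For the second part, the derivatives of $\theta-\theta_*$ of order less than $a$ tend to zero uniformly, by compact embedding. Hence $(\chi_r(\theta-\theta_*))^{(a)}=\chi_r(\theta-\theta_*)^{(a)}+o(1)$ in $L_2$. Plancherel's identity now gives the first term in (A.7).

Apply the variance assumption to the real and imaginary parts of $\exp(-\mathrm i\omega y)\chi_r(y)\lambda_r(b|\omega|)$. Multiply by $\omega^{2\beta}/(2\pi)$ and integrate in $\omega$. This gives the second term in (A.7).

Polynomial approximation on cells of length about $\eta b$ bounds the integrated squared bias of $U_0^{(\beta)}$ by $C(\eta b)^{2(a-\beta)}$. The variance of $U_0^{(\beta)}$ at each point is at most $C\nu^{-1}(\eta b)^{-2\beta-1}$. This proves (A.8).

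The weights $\lambda_r$ are bounded and compactly supported, which gives the operator bound in (a) for $U_r$. For $U_0$ it follows from the equivalence of norms on polynomials of fixed degree. Since $|z_r(t)|\le Ct^a$, the computations above without the derivative give the second claim in (a).

For (b), the bias is $O(b^{a-1/2})$ uniformly in $x$. This follows from the Cauchy–Schwarz inequality in the Fourier integral for $U_r$, and from Taylor's formula for $U_0$.

The variable $\|U-\mathbb EU\|_\infty$ is bounded by sums and integrals, of total mass $O(b^{-2})$, of variables $|\int g\,d(\xi-\mathbb E\xi)|$ with $|g|\le1$. By Bernstein's inequality, each of these has $L_j$-norm at most $C_j\nu^{-1/2}$ for every $j$. For $a\ge2$ we have $b^{-2}\nu^{-1/2}\le N^{-1/10}$. Minkowski's and Markov's inequalities finish the proof. ∎

### A.4. Proof of Theorem 3.1

Call a sequence of $(n,m,F,h)$, with $N\to\infty$ and $(F,h)\in\Theta$, *regular* if:

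- $N/n$, $N/m$, $d_0$, $d_1$ and $d_2$ converge;
- $F\to F_*$ weakly in $W^\alpha$;
- $h\to h_*$ weakly in $W^\gamma$, when $\gamma\ge1$.

Every sequence has a regular subsequence.

*Claim.* For each $\epsilon>0$ there is an index $j$, depending only on $\epsilon$, $\Theta$ and these limits, such that $\limsup\mathcal M(\hat\Psi_j;F,h)\le1+\epsilon$ along the regular sequence.

The claim gives (3.3) by contradiction. For (3.4), pass to a subsequence on which $N/n$ and $N/m$ converge. Any choice of $(F,h)\in\Theta_{\rho_N}$ is then regular, with limits determined by the pivot. So one index $j$ serves for all such choices, and (3.4) follows.

To prove the claim, note first that weak convergence gives
$$\|(F-F_0)^{(\alpha)}\|^2=\|(F-F_*)^{(\alpha)}\|^2+\|(F_*-F_0)^{(\alpha)}\|^2+o(1).$$
The same identity holds for $h$ when $\gamma\ge1$. Therefore

$$\limsup\|(F-F_*)^{(\alpha)}\|^2\le Q,\qquad\limsup\|(h-h_*)^{(\gamma)}\|^2\le R.\tag{A.9}$$

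In each case below, $\eta$ and then $\delta$ are chosen last. They are taken small enough that (A.8) and the contribution of $t\le\delta$ to (A.7) are as small as we wish.

*Case 1: CSC, or RMCSC with $\gamma<\alpha$.* Use an estimator of type 1 with $a=\alpha$ and $L=1$. By Lemmas A.3 and A.4(a), outside a negligible event, replacing the input $Y$ by $F+\zeta$ changes the estimate by $O(b^{-\beta}\ell^4N^{-1/2})=o(b^{\alpha-\beta})$ in norm.

By independence of the bins and Jensen's inequality, Lemma A.4 applies to the input $F+\zeta$ with
$$\Sigma=\frac{N\bar F(1-\bar F)}{n'\bar h}\ \text{ for CSC},\qquad\Sigma=\frac N{\bar h}\Big(\frac{\bar F}{n'}+\frac{\bar F^2}{m'}\Big)\ \text{ for RMCSC}.$$
We have $w/\bar h\le\int_D1/h$ and $\|\bar F-F\|_\infty\to0$. Hence $\limsup\int\Sigma\le d_*$, where $d_*$ is the limit of $d_0$ for CSC and of $N(d_1/n+d_2/m)$ for RMCSC.

Choose a rational $p_1$ that nearly attains $\mathcal V_\alpha(Q,d_*,1)=\mathcal P_\alpha(Q,d_*)$. The claim follows from (A.7)–(A.9).

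*Case 2: RMCSC with $\gamma=\alpha$.* Use type 2 with $a=\alpha$. Since $\|\bar h-h\|\le Cw$, we may replace the input, as in Case 1, by $(F+\zeta,\ h+H-\bar h)$. This input has mean $(F,h)$.

On a bin, the covariance matrix of $(\zeta,H)$ is $w^{-1}\Sigma_{n',m'}$ evaluated at $(\bar F,\bar h)$. So Lemma A.4 applies with a matrix $\Sigma$ that converges uniformly to the continuous matrix $\Sigma_*=\lim N\Sigma_{n,m}$. By Lemma A.1,
$$b^{-2(\alpha-\beta)}\mathcal R\to\mathcal V_\alpha((Q,R),\Sigma_*,1)>0.$$

Choose a rational $p$ that nearly attains this infimum, and set $p_r=p$ for all $r$. Then take $L$ large and $\Sigma_r$ uniformly close to $\Sigma_*$ on $I_r$. Both the weights and the inner minimum in (2.2) vanish for $t$ beyond a bound that depends only on $p$. For smaller $t$ the ellipses lie in a fixed bounded set. Hence, for $t>\delta$ and $x\in I_r$, the quantity $\lambda_r^\top\Sigma_*(x)\lambda_r$ is uniformly close to the inner minimum. Summing (A.7) over $r$ and using (A.8) and (A.9) proves the claim.

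*Case 3: RMCSC with $\gamma>\alpha$.* Use type 3, with filters of orders $\alpha$ and $\gamma$ that share $L$, $\delta$ and $\eta$. Let $b_1$ and $b_2$ be their bandwidths. Put
$$A_1=b_1^{2(\alpha-\beta)},\qquad A_2=b_2^{2(\gamma-\beta)},\qquad P_*=F_*h_*,\qquad\kappa=F_*/h_*.$$
Since $h\to h_*$ in $C^\alpha$, we have $P\to P_*$ weakly in $W^\alpha$ and

$$(P-P_*)^{(\alpha)}=h_*(F-F_*)^{(\alpha)}+o(1)\quad\text{in }L_2.\tag{A.10}$$

Lemma A.4 applies to $\xi^P$ with $\Sigma=(n/n')P$, and to $\xi^h$ with $\Sigma=(m/m')h$.

For $\hat F=U^P/U^h$ we have the identities
$$U^h(\hat F-F)=(U^P-P)-F(U^h-h),$$
$$U^h(\hat F-F)'=(U^P-P)'-\hat F(U^h-h)'-(\hat F-F)h'-F'(U^h-h).$$
Since $\gamma\ge2$, Lemma A.4(b) shows that $U^h\to h_*$ uniformly outside a negligible event. If $\beta=1$, then $\alpha\ge2$. In that case $\hat F\to F_*$ uniformly as well, and $F'$ and $h'$ are bounded. Using Lemma A.4(a) for the last two terms of the second identity, we obtain outside that event

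$$(\hat F-F)^{(\beta)}=h_*^{-1}(U^P-P)^{(\beta)}-\kappa\,(U^h-h)^{(\beta)}+\text{remainder},\tag{A.11}$$

where the remainder has expected squared norm $o(A_1+A_2)$.

Choose rationals $p$ and $q$ that nearly attain $\mathcal V_\alpha(Q,F_*/h_*,1)$ and $\mathcal V_\gamma(R,h_*,\kappa)$, respectively. Fix a small $\sigma>0$, and take rationals $\kappa_r$ with $\sigma\le\kappa_r-\kappa(r/L)\le2\sigma$. Set $p_r=p$ in the first filter and $p_r=q/\kappa_r^2$ in the second.

Denote the errors in Lemma A.4 by $\mathcal E_r^P$ and $\mathcal E_r^h$. By (A.7), for large $N$ the sum over $r$ of their expected squared norms is at most $C_\sigma(A_1+A_2)$, where $C_\sigma$ does not depend on $L$, $\delta$ or $\eta$. On $I_r^\circ$, replace the coefficients in (A.11) by the constants $g_r=1/h_*(r/L)$ and $\kappa(r/L)$. For large $L$ this changes the risk by an arbitrarily small multiple of $A_1+A_2$.

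The two samples are independent, so, with norms over $\mathbb R$,
$$\mathbb E\|g_r\mathcal E_r^P-\kappa(r/L)\mathcal E_r^h\|^2\le g_r^2\,\mathbb E\|\mathcal E_r^P\|^2+\kappa_r^2\,\mathbb E\|\mathcal E_r^h\|^2+C|\langle\mathbb E\mathcal E_r^P,\mathbb E\mathcal E_r^h\rangle|.$$
The bias $\mathbb E\mathcal E_r^P$ has norm $O(b_1^{\alpha-\beta})$, and its Fourier transform vanishes for $|\omega|\le\delta/b_1$. On the remaining frequencies $\mathbb E\mathcal E_r^h$ has norm $O(b_1^{\gamma-\beta})$, because $h$ is bounded in $W^\gamma$. So the inner product is $o(A_1)$.

Sum over $r$ and use (A.7), (A.9) and (A.10). Note that $\kappa_r\lambda_r(t)=(\kappa_r-\sqrt q\,t^{\gamma-\beta})_+$ for $t>\delta$ in the second filter. Take $\sigma$ small, then $L$ large, and then $\eta$ and $\delta$ small. Up to an arbitrarily small multiple of $A_1+A_2$, the risk is eventually at most
$$A_1\Big[pQ+\frac1\pi\iint t^{2\beta}\frac{F_*}{h_*}\big(1-\sqrt p\,t^{\alpha-\beta}\big)_+^2\Big]+A_2\Big[qR+\frac1\pi\iint t^{2\beta}h_*\big(\kappa-\sqrt q\,t^{\gamma-\beta}\big)_+^2\Big].$$
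By Lemma A.1(ii) and the choice of $p$ and $q$, the ratio of this expression to $\mathcal R$ is eventually as close to 1 as we wish. This proves the claim. ∎

### A.5. Proof of Theorems 4.1 and 5.1

Write $\Psi=F^{(\beta)}$ and $\operatorname{pen}(J)=\ell^{11}J^{2\beta}/N$. For $g\in V_J$,
$$\Lambda(g)-\langle g,\Psi\rangle=(-1)^\beta\int g^{(\beta)}(\tilde Y-F).$$
For $\beta=1$ this is integration by parts with $F(0)=0$ and $F(1)=1$.

The spaces $V_J$ are nested. The $L_2$ Markov inequality for polynomials (Hille, Szegő and Tamarkin (1937)) gives $\|g'\|\le Cs^2J\|g\|$ on $V_J$.

Condition on the training blocks. Apply Lemma A.3 to $g^{(\beta)}$ for each of the at most $N^4$ differences $g=g_{jJ}-g_{j'J'}$. For large $N$, outside a negligible event, all these differences satisfy
$$2|\Lambda(g)-\langle g,\Psi\rangle|\le2\ell^5N^{-1/2}\max(J,J')^\beta\|g\|\le\ell^{-1}\|g\|^2+\operatorname{pen}(J)+\operatorname{pen}(J').$$
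Since $\hat\Psi$ minimizes (4.1), it follows that for every $j$ and $J$,
$$\|\hat\Psi-\Psi\|^2\le\|g_{jJ}-\Psi\|^2+\ell^{-1}\|\hat\Psi-g_{jJ}\|^2+2\operatorname{pen}(J).$$
Consequently,
$$(1-2/\ell)\|\hat\Psi-\Psi\|^2\le(1+2/\ell)\|g_{jJ}-\Psi\|^2+2\operatorname{pen}(J).$$

The functions $\Psi$ are bounded in $W^{\alpha-\beta}$, and $\alpha-\beta\ge1$. Once $s\ge\alpha$, piecewise Lagrange interpolation shows that the distance from $\Psi$ to $V_J$ is at most $CJ^{-(\alpha-\beta)}$. By the Pythagorean identity,
$$\|g_{jJ}-\Psi\|^2\le\|\hat\Psi_j-\Psi\|^2+CJ^{-2(\alpha-\beta)}.$$
Take $J\asymp(N/\ell^{11})^{1/(2\alpha)}$, and let $j$ be the nonrandom index that attains the minimum in (3.3). Taking expectations gives, uniformly over $\Theta$,
$$\mathbb E\|\hat\Psi-\Psi\|^2\le(1+o(1))\mathcal R+C(\ell^{11}/N)^{1-\beta/\alpha}.$$

For $\beta=0$ the last term is $o(\mathcal R)$ by (2.5). Together with Theorem 2.1 this proves Theorem 4.1.

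For $\beta=1$ we have obtained (5.1). By (2.5),
$$\mathcal R\asymp n^{-1+3/(2\alpha+1)}+m^{-1+3/(2\max(\alpha,\gamma)+1)}.$$
Since $\alpha\ge2$, we have $3/(2\alpha+1)>1/\alpha$. So if $m\ge n$, which includes CSC, the remainder is negligible relative to the first term. If $m<n$, the first condition in (5.2) makes it negligible relative to the second term, and the second condition makes it negligible relative to the first. ∎

### A.6. Proof of Theorem 5.2

Let $b=m^{-1/(2\alpha)}$. Take a nonzero $\chi\in C_c^\infty(0,1)$ that is symmetric about $1/2$, and put
$$v(x)=\epsilon\,b^\alpha\chi(x)\sin\big((x-1/2)/b\big).$$
Then $\int v=0$, $\|v\|_{W^\alpha}\le C\epsilon$ and $\|v\|_{C^1}=O(b^{\alpha-1})=o(\rho_N)$. For a small fixed $\epsilon$ and large $N$ it follows that
$$(F_1,h_1)=\big(F_0(1+v/h_0),\ h_0\big)\in\Theta',\qquad(F_2,h_2)=(F_0,\ h_0+v)\in\Theta''.$$

Since $F_1h_1=F_2h_2$, the RMCSC sample has the same law under both pairs. The Kullback–Leibler divergence between the laws of the extra sample is at most $m\int v^2/h_0\le C\epsilon^2$. On the other hand,
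$$\|F_1'-F_2'\|^2=\|(F_0v/h_0)'\|^2\ge c\,\epsilon^2b^{2\alpha-2}=c\,\epsilon^2m^{-(1-1/\alpha)}.$$
When the divergence is bounded, Le Cam's two-point method bounds the maximal risk below by a constant times this squared distance (Tsybakov (2009), Theorem 2.2). This proves (5.3).

Finally, let $m=o(n^{2\alpha/(2\alpha+1)})$. By (3.4) and (2.5), the minimax MISE over each of $\Theta'$ and $\Theta''$ is
$$O\big(n^{-2(\alpha-1)/(2\alpha+1)}+m^{-1+3/(2\gamma+1)}\big).$$
The first term is $o(m^{-(1-1/\alpha)})$ by the assumption on $m$. The second is $o(m^{-(1-1/\alpha)})$ when $2\gamma+1>3\alpha$. ∎
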